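# TESTING NORMALITY OF FUNCTIONAL PRINCIPAL COMPONENT SCORES BELOW THE ROOT-$n$ RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the standardized functional principal component (FPC) scores of a random curve are independent and share one distribution $F$. We ask how small a departure of $F$ from normality can be detected from $n$ curves when the eigenfunctions are unknown. We assume fully observed curves, regularly spaced eigenvalues of polynomial decay, and a smooth score density with exponential tails. Up to logarithmic factors, the minimax separation rate in Kolmogorov distance is then $n^{-5/8}$, and it is $n^{-3/4}$ for symmetric $F$. One test attains both rates. It pools nearly $\sqrt n$ estimated components and keeps its level in finite samples for every Gaussian process. The lower bounds hold even if the mean and eigenvalues are known. If the eigenvalues are only required to be distinct and of polynomial order, no test improves uniformly on $n^{-1/2}$.

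*Key words and phrases:* Functional principal component scores, Goodness of fit, Minimax separation rate, Random rotations, Self-normalization.

## 1. Introduction

Normality is a working assumption in much of functional data analysis; see, for instance, Yao et al. (2005). It is usually checked through the FPC scores. Górecki et al. (2018), Górecki et al. (2020) and Hörmann et al. (2022) use a fixed number of scores. Cai and Hu (2026) develop root-$n$ inference for the distribution functions of independent scores, including Kolmogorov–Smirnov and Cramér–von Mises tests based on $O(\log n)$ components.

In each simulation of Cai and Hu (2026), all the scores are drawn from one distribution, and their Figure 1 shows how such a distribution changes the appearance of the curves. This suggests the model

$$\eta_i=m+\sum_{k=1}^\infty\sqrt{\lambda_k}\,\xi_{ik}\psi_k,\qquad i=1,\ldots,n. \tag{1.1}$$

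The $\xi_{ik}$ are i.i.d. over both indices, with distribution function $F$, mean zero and variance one. The mean $m$, the eigenvalues $\lambda_k$ and the orthonormal eigenfunctions $\psi_k\in L^2[0,1]$ are unknown. With $\Phi$ the standard normal distribution function, we ask for the smallest $\epsilon_n$ at which one can test

$$H_0:F=\Phi\qquad\text{against}\qquad H_1:\|F-\Phi\|_\infty\ge\epsilon_n. \tag{1.2}$$

There are two extreme cases. If the mean and eigensystem were known, one curve would supply infinitely many draws from $F$ and so determine it. If only the first $\kappa$ true scores of each curve were available, the rate could be no better than $(n\kappa)^{-1/2}$, which is essentially root-$n$ when $\kappa=O(\log n)$. The question is how much of the infinite supply of scores remains usable when the eigenfunctions must be learned.

Under the spacing and regularity conditions of Section 3, we show that the rate is $n^{-5/8}$ in general and $n^{-3/4}$ for symmetric $F$, up to logarithmic factors. Non-normality can therefore be detected when it is invisible in each individual component.

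A heuristic explains the exponents. The relative eigengap at index $k$ is of order $1/k$, and it exceeds the sampling error $n^{-1/2}$ for about $\kappa=\sqrt n$ components. Averaging their $n^{3/2}$ scores gives $n^{-3/4}$. An odd departure from normality cannot be averaged in this way, because the sign of each eigenfunction is unknown. One must add squares instead, and comparing the signal $\kappa\epsilon^2$ with the noise $\sqrt\kappa/n$ gives $n^{-5/8}$.

Two difficulties stand in the way of a proof. The estimated scores have errors far larger than the departures to be detected. Moreover, the lower bound must show that the infinitely many remaining components, all observed without noise, do not improve the rate.

We know of no earlier minimax rate for testing normality of functional data, and of no such test shown to detect departures polynomially smaller than $n^{-1/2}$. Henze and Jiménez-Gamero (2021) construct an omnibus test from the characteristic functional. For high-dimensional vectors with i.i.d. latent coordinates, Lopes et al. (2019) estimate the common kurtosis, and Liu et al. (2026) test the fit of the independent component model itself. In fixed dimension, Sokol et al. (2014) find that contamination of Gaussian sources becomes informative about the mixing matrix at the scale $n^{-1/2}$.

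Section 2 constructs the test, and Section 3 states the upper and lower bounds. Section 4 discusses tuning and discretely observed curves, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Estimating and reflecting FPC scores

Let $n_0=\lfloor n/7\rfloor$ and $\ell=\log n$. Divide the curves into a pilot sample of size $n_0$ and two groups $\mathcal I_1,\mathcal I_2$, each consisting of $n_0$ triples. Let $\widehat m$ and $(\widehat\lambda_k,\widehat\psi_k)$ be the sample mean and sample eigenpairs of the pilot, with arbitrary signs. The estimated scores of a curve $\eta$ are

$$\widehat\xi_k(\eta)=\widehat\lambda_k^{-1/2}\langle\eta-\widehat m,\widehat\psi_k\rangle,$$

with $\widehat\xi_k=0$ if $\widehat\lambda_k=0$.

Comparing these scores directly with $\Phi$ would introduce errors of order $n^{-1/2}$. We compare them with the scores of another curve instead. In the $i$th triple $(\eta_{i1},\eta_{i2},\eta_{i3})$, reflect the first curve through the average of the three:

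$$\eta_i^*=(2\eta_{i2}+2\eta_{i3}-\eta_{i1})/3.$$

The coefficients sum to one, and so do their squares. Hence $\eta_i^*$ and $\eta_{i1}$ have the same law when the curves are Gaussian. This is a variant of the characterization of normality by Pólya (1923).

### 2.2 Pooling over components

Let $K(u)=35(1-u^2)^3/32$ on $[-1,1]$, and put $G_{h,x}(y)=\int_{-\infty}^{(x-y)/h}K(u)\,du$. We use the bandwidths and locations

$$\mathcal H=\{2^{-j}:0\le j\le\lceil\tfrac25\log_2n\rceil\},\qquad \mathcal X=\{j/n:j\in\mathbb Z,\ |j|\le n\ell^2\}.$$

Set $g_{1,x}=G_{1,x}$, and $g_{h,x}=G_{h,x}-G_{2h,x}$ for $h<1$. Fine features of $F$ survive only in accurately estimated scores, so the number of components depends on the bandwidth:

$$\kappa_h=\lceil h\sqrt n/\ell^2\rceil.$$

For each $(h,x)\in\mathcal H\times\mathcal X$, define

$$Z_{ik}=g_{h,x}\{\widehat\xi_k(\eta_{i1})\}-g_{h,x}\{\widehat\xi_k(\eta_i^*)\},\qquad \bar Z_k=n_0^{-1}\sum_{i\in\mathcal I_1}Z_{ik},$$

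$$V_i=\sum_{k\le\kappa_h}Z_{ik},\qquad V_i^\dagger=\sum_{k\le\kappa_h}\bar Z_kZ_{ik},\qquad i\in\mathcal I_2.$$

The test statistics are

$$S_n=\max_{h,x}\frac{|\sum_{i\in\mathcal I_2}V_i|}{(\sum_{i\in\mathcal I_2}V_i^2)^{1/2}},\qquad S_n^\dagger=\max_{h,x}\frac{|\sum_{i\in\mathcal I_2}V_i^\dagger|}{\{\sum_{i\in\mathcal I_2}(V_i^\dagger)^2\}^{1/2}},$$

where $0/0=0$. The first adds the signals of the components. The second adds their squares, using the cross-statistic device of Kim and Ramdas (2024). With $M=|\mathcal H||\mathcal X|$, we reject $H_0$ at level $\alpha$ if

$$\max(S_n,S_n^\dagger)>t_n:=\{2\log(4M/\alpha)\}^{1/2}. \tag{2.3}$$

## 3. Asymptotic properties

Fix $\tau>1$, $L\ge2$ and $\alpha\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that depend only on these numbers, unless stated otherwise. We use two assumptions.

**(C1)** $\lambda_k\to0$, and $L^{-1}k^{-\tau-1}\le\lambda_k-\lambda_{k+1}\le Lk^{-\tau-1}$ for all $k\ge1$.

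**(C2)** $F$ has mean zero, variance one, and a Lipschitz density $f$ with $\|f'\|_\infty+\|f'\|_1\le L$. Also, $\int e^{|x|/L}\,dF(x)\le2$.

Assumption (C1) is a two-sided form of the spacing condition of Hall and Horowitz (2007). For suitable $\tau$ and $L$ it covers $\lambda_k=k^{-\tau}$ and the Brownian spectra. Assumption (C2) holds strictly for $\Phi$ and, for suitable $L$, covers the standardized Laplace and logistic laws. It excludes the uniform and Student laws. The test does not use $\tau$ or $L$.

Our first result needs neither these assumptions nor model (1.1).

**Theorem 1.** *If $n\ge7$ and $\eta_1,\ldots,\eta_n$ are i.i.d. Gaussian elements of $L^2[0,1]$, the test (2.3) rejects with probability at most $\alpha$.*

The next theorem gives the power.

**Theorem 2.** *In model (1.1) under (C1)–(C2), the test (2.3) rejects with probability tending to one, uniformly over all $m$, $\{\lambda_k\}$, $\{\psi_k\}$ and $F$ such that either*

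*(a) $\|F-\Phi\|_\infty\ge n^{-5/8}\log^5n$, or*

*(b) $F$ is symmetric and $\|F-\Phi\|_\infty\ge n^{-3/4}\log^6n$.*

For the lower bound, let $u\not\equiv0$ be continuously differentiable and compactly supported, with $|u|\le1$. We consider two cases.

- **Odd case:** $u$ is odd and $\int xu\,d\Phi=0$.
- **Even case:** $u$ is even and $\int x^ju\,d\Phi=0$ for $j=0,2,4$.

For $0\le\epsilon\le1$, define $dF_\epsilon=(1+\epsilon u)\,d\Phi$. Then $\|F_\epsilon-\Phi\|_\infty$ is a positive multiple of $\epsilon$, and $F_\epsilon$ satisfies (C2) for small $\epsilon$. The odd case includes alternatives with nonzero skewness.

**Theorem 3.** *In model (1.1), let $m=0$ and fix any eigenvalues satisfying (C1). For $n\ge C$, every test satisfies*

$$\sup_\psi\mathbb P_{\Phi,\psi}(\text{reject})+\sup_\psi\mathbb P_{F_\epsilon,\psi}(\text{accept})\ge\begin{cases}1-Cn^{5/4}\epsilon^2&\text{in the odd case},\\ 1-Cn^{3/4}\epsilon&\text{in the even case},\end{cases} \tag{3.4}$$

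*where the suprema are over orthonormal bases $\psi=\{\psi_k\}$.*

Let $\epsilon_n^*$ be the infimum of those $\epsilon_n$ for which some test of (1.2) has both error probabilities at most $\alpha$, uniformly over model (1.1) under (C1)–(C2). Define $\epsilon_n^{\rm sym}$ in the same way for symmetric $F$. Theorems 1–3 immediately give the following.

**Corollary 1.** *For all sufficiently large $n$,*

$$cn^{-5/8}\le\epsilon_n^*\le n^{-5/8}\log^5n,\qquad cn^{-3/4}\le\epsilon_n^{\rm sym}\le n^{-3/4}\log^6n.$$

Cai and Hu (2026) assume only that the eigenvalues are distinct and of order $k^{-\tau}$. That condition does not permit a uniform improvement on root-$n$.

**Proposition 1.** *For each $n\ge C$ there are strictly decreasing eigenvalues with $k^{-\tau}\le\lambda_k\le2^{\tau+1}k^{-\tau}$ for which the left side of (3.4) is at least $1-C\sqrt n\,\epsilon$ in the even case.*

**Remark 1.** The gain also depends on the departure being shared by many components. Cai and Hu (2026) allow each component its own law. A departure may then be confined to one component, and root-$n$ cannot be improved.

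**Remark 2.** Theorem 3 is proved by rotating the eigenfunctions at random within blocks, of length about $(k/\sqrt n)^{2/3}$ near index $k>\sqrt n$. Lemma 5 shows that a whole block of $d$ components then has a chi-square bound $d$ times *smaller* than that of a single component. The argument builds on the mixture method (Ingster and Suslina, 2003), on averaging over the orthogonal group (Onatski et al., 2013), and on the Hermite expansion used by Diakonikolas et al. (2017) to hide one moment-matched direction. Here every direction is non-Gaussian, and the rotation also changes the covariance.

## 4. Implementation

### 4.1 The selection of tuning parameters

The logarithm in $\kappa_h$ is chosen for the proof and makes $\kappa_h$ very small at moderate sample sizes. Theorem 1 remains valid for any $\kappa_h$ determined by the pilot sample, so more components can be used without affecting the level. We make no claim about finite-sample power.

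### 4.2 Discretely observed curves

The lower bounds also apply to data obtained from the curves by discretization and the addition of independent noise. Suppose that, on a common grid, the errors are Gaussian and i.i.d. across curves, and that the curves are reconstructed by a fixed linear smoother. The reconstructions $\widehat\eta_i$ are then i.i.d. Gaussian under $H_0$, so Theorem 1 holds for every grid size. The power is retained when the reconstruction is accurate enough.

**Proposition 2.** *There is $A=A(\tau)$ with the following property. Suppose that the pairs $(\eta_i,\widehat\eta_i)$ are independent and that $\max_i\|\widehat\eta_i-\eta_i\|_2\le n^{-A}$ with probability tending to one, uniformly over the alternatives. Then Theorem 2 holds for the test computed from the $\widehat\eta_i$.*

## 5. Concluding Remark

For i.i.d. scores under (C1)–(C2), the exponents for testing normality are $5/8$ in general and $3/4$ under symmetry. We have not determined the exact logarithmic factors, the rates under polynomial tails, or the smallest grid that preserves the exponents. Estimating $F$, and testing a non-Gaussian null, are also left open. In those problems the scores carry additional information about the eigenfunctions, so the answers may differ.

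## Supplementary Material

### S.1 Proof of Theorem 1

Let $G$ be the covariance operator. The pair $(\eta_{i1},\eta_i^*)$ is jointly Gaussian with equal means, marginal covariances $G$, and self-adjoint cross-covariance $-G/3$. It is therefore exchangeable, and exchanging its members changes the sign of $(Z_{ik})_k$.

Given the pilot and $\mathcal I_1$, the $V_i$ are thus independent and symmetric, and so are the $V_i^\dagger$. As in Efron (1969), condition also on their absolute values. By Hoeffding's inequality, each of the $2M$ ratios exceeds $t_n$ with probability at most $2e^{-t_n^2/2}=\alpha/(2M)$. ∎

### S.2 Technical lemmas for the upper bound

In S.2 and S.3 we assume (1.1) and (C1)–(C2), and take $n$ large. Put $\rho=(\ell/n)^{1/2}$. Uniformly in $h\in\mathcal H$,

$$h\ge\tfrac12n^{-2/5},\qquad h\sqrt n/\ell^2\le\kappa_h\le2h\sqrt n/\ell^2,\qquad\rho\kappa_h\le2h\ell^{-3/2}. \tag{S.1}$$

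Choose $s_k=\pm1$ so that $s_k\langle\widehat\psi_k,\psi_k\rangle\ge0$. For a curve with true scores $\xi_j$,

$$\widehat\xi_k(\eta)=s_k\Big(\mu_k+\sum_jw_{kj}\xi_j\Big),\qquad w_{kj}=s_k(\lambda_j/\widehat\lambda_k)^{1/2}\langle\widehat\psi_k,\psi_j\rangle. \tag{S.2}$$

Here $\mu_k=-\sum_jw_{kj}\bar\xi_j$, and $\bar\xi_j$ is the pilot average of the $j$th score.

The first lemma is a relative perturbation bound of the type studied by Jirak and Wahl (2023). We prove the form that we need.

**Lemma 1.** *With probability $1-O(n^{-1})$, for all $k\le\kappa_1+1$,*

$$|\mu_k|+|\widehat\lambda_k/\lambda_k-1|\le C\rho,\qquad|w_{kk}-1|\le C(\rho+\rho^2k^2),\qquad\sum_{j\ne k}w_{kj}^2\le C\rho^2k^2,$$

*and for all $h\in\mathcal H$ the matrix $W_h=\{|w_{kj}|I(j\ne k)\}_{k\le\kappa_h,\,j\ge1}$ has operator norm at most $C\rho\kappa_h\ell$.*

*Proof.* **Step 1: moments.** In the basis $\{\psi_j\}$ the pilot covariance is $\Lambda+\Lambda^{1/2}(e_{jl})\Lambda^{1/2}$, where $\Lambda=\mathrm{diag}(\lambda_j)$ and

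$$e_{jl}=n_0^{-1}\sum_i\xi_{ij}\xi_{il}-I(j=l)-\bar\xi_j\bar\xi_l.$$

For independent centered $X_i$ and $p\ge2$, Rosenthal's inequality (Pinelis, 1994) gives

$$\Big\|\sum X_i\Big\|_{L^p}\le C\sqrt p\Big(\sum\mathbb EX_i^2\Big)^{1/2}+Cp\Big(\sum\mathbb E|X_i|^p\Big)^{1/p}.$$

Since $\|\xi_{ij}\|_{L^p}\le Cp$, taking $p=2\ell$ shows that every $e_{jl}$ and $\bar\xi_j$ has $L^\ell$ norm at most $C\rho$.

Consider a weighted sum of absolute values, or the root of a weighted sum of squares, of variables with $L^\ell$ norm at most $C\rho$. By the Minkowski and Markov inequalities, outside an event of probability $n^{-2}$ it is at most $e^2$ times the value obtained on replacing each variable by $C\rho$. We apply this rule to $O(n)$ expressions and work on the intersection of the resulting events.

Put $a_{kj}=\lambda_j/|\lambda_j-\lambda_k|$ for $j\ne k$, and $a_{kk}=k$. By (C1), $a_{kj}\le Ck/|j-k|$ for $j\le2k$, $j\neq k$, and $a_{kj}\le C(k/j)^\tau$ for $j>2k$. Hence

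$$\sum_ja_{kj}\le Ck\ell,\qquad\sum_j(1+\lambda_k/\lambda_j)a_{kj}^2\le Ck^2. \tag{S.3}$$

Define $Y_{kj}^2=\sum_la_{kl}e_{jl}^2$ and $Q_k^2=\sum_ja_{kj}Y_{kj}^2$. The rule gives $Y_{kk}\le C\rho\sqrt{k\ell}$ and $Q_k\le C\rho k\ell\le C\ell^{-1/2}$.

**Step 2: eigenvalues.** Let $\omega_k=\min_{j\ne k}|\lambda_j-\lambda_k|$ and $z=\lambda_k\pm\omega_k/2$. Then $\lambda_j/|\lambda_j-z|\le Ca_{kj}$ for all $j$. Multiplied on both sides by $|\Lambda-z|^{-1/2}$, the perturbation therefore has Hilbert–Schmidt norm at most $CQ_k<1$. It follows that $z$ is not an eigenvalue of $\Lambda+t\Lambda^{1/2}(e_{jl})\Lambda^{1/2}$ for any $t\in[0,1]$. By continuity, $|\widehat\lambda_k-\lambda_k|<\omega_k/2$. In particular, $\lambda_k/2\le\widehat\lambda_k\le3\lambda_k/2$ and $w_{kk}\le\sqrt2$.

**Step 3: eigenfunctions.** The eigenvalue equation is

$$(\widehat\lambda_k-\lambda_j)w_{kj}=\lambda_j\sum_le_{jl}w_{kl}. \tag{S.4}$$

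Let $N_k^2=\sum_{j\ne k}w_{kj}^2/a_{kj}$, which is at most $\lambda_1/\widehat\lambda_k$ and so is finite. By Cauchy–Schwarz,

$$\Big|\sum_le_{jl}w_{kl}\Big|\le\sqrt2|e_{jk}|+Y_{kj}N_k.$$

Since $\lambda_j/|\widehat\lambda_k-\lambda_j|\le2a_{kj}$ for $j\ne k$, equation (S.4) gives $N_k\le3Y_{kk}+2Q_kN_k$. Thus $N_k\le C\rho\sqrt{k\ell}$.

Put $U_{kj}=|e_{jk}|+\rho\sqrt{k\ell}\,Y_{kj}$. Its $L^\ell$ norm is at most $C(\rho+\rho^2k\ell)\le C\rho$, and (S.4) gives

$$|w_{kj}|\le Ca_{kj}U_{kj}\quad(j\ne k),\qquad|\widehat\lambda_k/\lambda_k-1|\,w_{kk}\le CU_{kk}.$$

The rule and (S.3) yield $\sum_{j\ne k}(1+\lambda_k/\lambda_j)w_{kj}^2\le C\rho^2k^2$. Consequently $1-\langle\widehat\psi_k,\psi_k\rangle^2\le C\rho^2k^2$ and $w_{kk}\ge1/2$. The bounds on $\widehat\lambda_k$ and $w_{kk}$ follow. Also,

$$|\mu_k|\le\sqrt2|\bar\xi_k|+N_k\Big(\sum_ja_{kj}\bar\xi_j^2\Big)^{1/2}\le C\rho.$$

Finally, by the rule and the bounds on $a_{kj}$, the part of $W_h$ with $j\le2\kappa_h$ has row and column sums at most $C\rho\kappa_h\ell$. The remaining part has Hilbert–Schmidt norm at most $C\rho\kappa_h$. Schur's test completes the proof. ∎

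The true scores of $\eta_i^*$ are i.i.d. with the law $F^*$ of $(2\xi_2+2\xi_3-\xi_1)/3$, where $\xi_1,\xi_2,\xi_3$ are independent with law $F$. This law satisfies (C2) with a larger constant. Its density also has a bounded second derivative, because

$$\|(f_1*f_2)''\|_\infty\le\|f_1'\|_\infty\|f_2'\|_1. \tag{S.5}$$

Put $\Delta=F-F^*$ and $\delta=\|\Delta\|_\infty$. We use the metric of Zolotarev (1976),

$$\zeta(F_1,F_2)=\sup\Big\{\Big|\int g\,d(F_1-F_2)\Big|:\|g'''\|_\infty\le1\Big\}.$$

For i.i.d. sequences $X_j\sim F_1$ and $X_j'\sim F_2$, replacing one summand at a time gives

$$\Big|\mathbb Eg\Big(\sum_jc_jX_j\Big)-\mathbb Eg\Big(\sum_jc_jX_j'\Big)\Big|\le\|g'''\|_\infty\,\zeta(F_1,F_2)\sum_j|c_j|^3. \tag{S.6}$$

For standardized laws and Lipschitz $g$, this extends to square-summable infinite sequences $(c_j)$.

**Lemma 2.** *If $\|F-\Phi\|_\infty\ge n^{-3/4}$, then*

$$\|F-\Phi\|_\infty+\zeta(F,F^*)\le C\ell^3\delta.$$

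*Moreover, there is $(h,x)\in\mathcal H\times\mathcal X$ with $|x|\le C\ell$ such that $\beta=\int g_{h,x}\,d\Delta$ satisfies $|\beta|\ge c\delta/\ell$.*

*Proof.* The first two moments of $F$ and $F^*$ agree, and $|\Delta(y)|\le\min(\delta,Ce^{-c|y|})$. Subtracting the quadratic Taylor polynomial of $g$ and integrating by parts gives

$$\zeta(F,F^*)\le\tfrac12\int y^2|\Delta(y)|\,dy\le C(\ell^3\delta+n^{-1}).$$

Since $\Phi^*=\Phi$, (S.6) gives $\zeta(F^*,\Phi)\le\frac{17}{27}\zeta(F,\Phi)$. As $\zeta(F,\Phi)$ is finite, the triangle inequality yields $\zeta(F,\Phi)\le\frac{27}{10}\zeta(F,F^*)$.

Next replace the three summands defining $F^*$ by normal variables, one at a time. At each step, the sum of the other two has a distribution function with bounded third derivative, by (S.5). Hence $\|F^*-\Phi\|_\infty\le C\zeta(F,\Phi)$, and so

$$\|F-\Phi\|_\infty\le C(\ell^3\delta+n^{-1}).$$

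By hypothesis, $\ell^3\delta\ge cn^{-3/4}$. The terms $n^{-1}$ can therefore be dropped, which proves the first claim.

The function $\Delta$ is Lipschitz and decays exponentially, so some $x\in\mathcal X$ with $|x|\le C\ell$ has $|\Delta(x)|\ge\delta-C/n$. Let $h_0=\min\mathcal H$. Since $K$ is symmetric and $\Delta'$ is Lipschitz,

$$\sum_{h\in\mathcal H}\int g_{h,x}\,d\Delta=\int G_{h_0,x}\,d\Delta=\Delta(x)+O(n^{-4/5}).$$

The error is $o(\delta)$ and there are at most $C\ell$ summands, which proves the second claim. ∎

From now on, fix $h$, $x$ and $\beta$ as in Lemma 2, and condition on a pilot for which the bounds of Lemma 1 hold. Write $b_k(y)$ for the conditional mean of $Z_{ik}$ at $(h,y)$. The next lemma shows that the bias from estimating the eigensystem is small relative to the signal.

**Lemma 3.** *Uniformly in $k\le\kappa_h$, we have $b_k(s_kx)=s_k\beta\{1+O(\ell^{-1/2})\}$. If $F$ is symmetric, then $b_k(x)=\beta\{1+O(\ell^{-1/2})\}$.*

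*Proof.* The function $g_{h,-x}(-y)+g_{h,x}(y)$ is constant, so for the first claim it suffices to treat $s_k=1$. If $F$ is symmetric, then so is $F^*$. In that case $s_k$ affects the two laws given by (S.2) only through the sign of $\mu_k$, and the second claim reduces to the same calculation.

Write $g=g_{h,x}$, $w=w_{kk}$, $\mu=\mu_k$ and $R=\sum_{j\ne k}w_{kj}\xi_j$. Define $R^*$ likewise from i.i.d. scores $\xi_j^*\sim F^*$, and put $H(r)=\mathbb Eg(\mu+w\xi_k^*+r)$. Integration by parts gives

$$b_k(x)=-\mathbb E\int wg'(\mu+R+wy)\Delta(y)\,dy+\{\mathbb EH(R)-\mathbb EH(R^*)\}. \tag{S.7}$$

We have $\|g'\|_1\le2$ and $\|g''\|_1\le C/h$, and $g'$ is supported in $[-C\ell,C\ell]$. Treating translation and dilation separately,

$$\int|wg'(t+wy)-g'(y)|\,dy\le|t|\,\|g''\|_1+|\log w|\int|g'(y)+yg''(y)|\,dy\le\frac Ch(|t|+\ell|w-1|).$$

Since $\beta=-\int g'\Delta$, the first term of (S.7) differs from $\beta$ by at most

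$$C\delta h^{-1}(\rho\ell+\rho k+\rho^2k^2\ell)\le C\delta\ell^{-3/2},$$

where we used Lemma 1 and (S.1).

The density of $F^*$ has a bounded second derivative, so $\|H'''\|_\infty\le C\|g'\|_1\le C$. By (S.6) and Lemmas 1–2, the second term of (S.7) is at most $C(\rho k)^3\ell^3\delta\le C\delta\ell^{-3/2}$ in absolute value. The result follows from $\delta\le C\ell|\beta|$. ∎

**Lemma 4.** *At both $(h,x)$ and $(h,-x)$, the conditional covariance matrix of $(Z_{ik})_{k\le\kappa_h}$ has operator norm at most $Ch$.*

*Proof.* Let $g=g_{h,\pm x}$. It suffices to bound the variance of $\sum_kc_kg\{\widehat\xi_k(\eta)\}$ when $\sum_kc_k^2=1$, since the same argument applies to $\eta^*$. Let $D_{kj}$ be the $L^2$ norm of the change in $g(\widehat\xi_k)$ when $\xi_j$ is replaced by an independent copy.

Given all scores except $\xi_k$, the variable $\widehat\xi_k$ has a density bounded by $C$. Also $|g|\le1$, and for $h<1$ the support of $g$ has length at most $4h$. Thus $D_{kk}^2\le Ch$. For $j\ne k$, integrate first over $\xi_k$ and use

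$$\int\{g(y+t)-g(y)\}^2dy\le t^2\|g'\|_2^2\le Ct^2/h.$$

This gives $D_{kj}^2\le Cw_{kj}^2/h$. By the Efron–Stein and Minkowski inequalities, the variance is at most

$$\sum_j\Big(\sum_k|c_k|D_{kj}\Big)^2\le C\big(h+\|W_h\|^2/h\big)\le Ch,$$

where the last step uses Lemma 1 and (S.1). ∎

### S.3 Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Let $X_1,\ldots,X_{n_0}$ be i.i.d. with mean $b\ne0$ and variance $\sigma^2$. Since $t_n^2\le C\ell$, the Chebyshev and Markov inequalities show that

$$\Big|\sum X_i\Big|\ge\frac{n_0|b|}2>2t_n\Big(\sum X_i^2\Big)^{1/2} \tag{S.8}$$

fails with probability at most $C\ell\sigma^2/(nb^2)+C\ell/n$. Put $D=\|F-\Phi\|_\infty$. Lemma 2 gives $|\beta|\ge cD/\ell^4$.

In case (b), apply (S.8) to the $V_i$ at $(h,x)$. Lemmas 3 and 4 give $|b|\ge\kappa_h|\beta|/2$ and $\sigma^2\le Ch\kappa_h$. Therefore

$$\frac{\ell\sigma^2}{nb^2}\le\frac{C\ell h}{n\kappa_h\beta^2}\le\frac{C\ell^{11}}{n^{3/2}D^2}\le\frac C\ell.$$

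In case (a), at least half of the signs $s_k$, $k\le\kappa_h$, have a common value $s$. Work at $(h,sx)$, and let $\mathbf b=\{b_k(sx)\}_{k\le\kappa_h}$. By Lemma 3, $B=\|\mathbf b\|^2\ge\kappa_h\beta^2/8$. By Lemma 4,

$$\mathbb P(\langle\bar Z,\mathbf b\rangle<B/2)\le\frac{Ch}{nB},\qquad\mathbb E\|\bar Z\|^2\le B+\frac{Ch\kappa_h}n.$$

Given $\mathcal I_1$, the $V_i^\dagger$ have mean $\langle\bar Z,\mathbf b\rangle$ and variance at most $Ch\|\bar Z\|^2$. The probability that (S.8) fails for them is thus at most

$$C\Big(\frac{\ell h}{nB}+\frac{\ell h^2\kappa_h}{n^2B^2}+\frac\ell n\Big)\le C\Big(\frac{\ell^{11}}{n^{3/2}D^2}+\frac{\ell^{19}}{n^{5/2}D^4}+\frac\ell n\Big)\le\frac C\ell.$$

In both cases (S.8) implies rejection. Adding the exceptional probability of Lemma 1 completes the proof. ∎

*Proof of Proposition 2.* With probability tending to one, $\max_i\|\eta_i-m\|_2\le n$. By Lemma 1, (C1) and $\rho\kappa_1\to0$, we may also assume that $\widehat\lambda_k-\widehat\lambda_{k+1}\ge n^{-\tau-1}$ for $k\le\kappa_1$.

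Reconstruction changes the pilot covariance by $O(n^{1-A})$ in operator norm. Match the signs of the two sets of pilot eigenfunctions. This choice depends only on the pilot pairs, so it is allowed in the preceding proof. The functions $g_{h,x}$ are bounded by one and have Lipschitz constants $O(n)$. By the Weyl and Davis–Kahan inequalities, for large $A$ every $V_i$ and $V_i^\dagger$ therefore changes by at most $n^{A_0-A}$, where $A_0$ depends only on $\tau$.

In both applications of (S.8) we have $n_0|b|/2\ge n^{-1}$. For $A$ large, the factor two in (S.8) absorbs these changes, and the test still rejects. ∎

### S.4 Proofs of Theorem 3 and Proposition 1

Put $a=n^2\epsilon^4$ in the odd case and $a=n\epsilon^2$ in the even case.

**Lemma 5.** *Let $\lambda_1,\ldots,\lambda_d>0$ satisfy $\max_j\lambda_j/\min_j\lambda_j\le1+\theta$, where $0\le\theta\le1/2$ and $nd\theta^2\le C_0$. Let $Y$ be the $n\times d$ matrix with entries $\sqrt{\lambda_j}\xi_{ij}$, where the $\xi_{ij}$ are i.i.d. with law $F_\epsilon$. Let $O$ be an independent Haar orthogonal matrix, and let $P_\epsilon$ be the law of $YO$. There are $c,C$, depending only on $C_0$, such that for $a\le c$,*

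$$\chi^2(P_\epsilon,P_0)\le Ca/d.$$

*Proof.* We may assume $n\epsilon^2\le1$. Rescale so that $\sum_j\lambda_j^{-1}=d$; then $|\lambda_j-1|\le\theta$. Densities and norms are taken with respect to the standard Gaussian measure $\gamma$. The operator $\Pi\phi(X)=\mathbb E_O\phi(XO)$ is an orthogonal projection on $L^2(\gamma)$.

**Step 1: one column.** When $\epsilon=0$, column $j$ of $Y$ has density

$$p_j(y)=\lambda_j^{-n/2}\exp\{(1-\lambda_j^{-1})\|y\|^2/2\}.$$

The function $v_j=p_j-1$ is even and centered, so it is orthogonal to polynomials of degree below two. Also,

$$\|v_j\|^2=\{1-(\lambda_j-1)^2\}^{-n/2}-1\le Cn\theta^2\le C/d. \tag{S.9}$$

Multiplying the columns of $Y$ by independent random signs does not change $P_\epsilon$. We may therefore give column $j$ the density $p_j+q_j$, where $q_j(y)=p_j(y)r(y/\sqrt{\lambda_j})$ and

$$r(x)=\tfrac12\prod_{i=1}^n\{1+\epsilon u(x_i)\}+\tfrac12\prod_{i=1}^n\{1+\epsilon u(-x_i)\}-1.$$

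Thus $r$ is a sum of terms $\epsilon^{|I|}\prod_{i\in I}u(x_i)$ over nonempty sets $I$. In the even case, $u$ is orthogonal under $\Phi$ to polynomials of degree below six. In the odd case, it is orthogonal to those of degree below three, and only even $|I|$ occur. In both cases $r$ is orthogonal to all polynomials of degree below six. By a change of scale, so is $q_j$.

We next show that

$$\|q_j\|^2\le Ca. \tag{S.10}$$

We have $\|q_j\|^2=\|p_j\|^2\,\mathbb Er(X)^2$, where $X$ has i.i.d. $N\{0,(2-\lambda_j)^{-1}\}$ coordinates, and $\|p_j\|\le C$ by (S.9). In the odd case the terms of $r(X)$ are orthogonal, so $\mathbb Er(X)^2\le\cosh(n\epsilon^2)-1\le Ca$. In the even case, $\nu=\mathbb Eu(X_1)=O(\theta)$, so $n\epsilon|\nu|\le C\sqrt a$. Hence

$$|\mathbb Er(X)|=|(1+\epsilon\nu)^n-1|\le C\sqrt a,\qquad\operatorname{Var}r(X)\le n\epsilon^2\{(1+\epsilon\nu)^2+\epsilon^2\}^{n-1}\le Ca.$$

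This proves (S.10).

**Step 2: the effect of rotation.** Suppose that $\phi$ depends only on the columns in a set $J$, and that its Hermite expansion has no terms of degree below an even integer $\kappa\ge2|J|$. We claim that

$$\|\Pi\phi\|^2\le(324\kappa/d)^{\kappa/2}\|\phi\|^2. \tag{S.11}$$

For $X\sim\gamma$, we have $\|\Pi\phi\|^2=\mathbb E\phi(X)\phi(XO)$. Given $O$, the $J$-columns of $X$ and of $XO$ are standard Gaussian arrays with cross-covariance $I_n\otimes O_{JJ}$. Pass to the singular bases of $O_{JJ}$, which preserves Hermite degrees. Mehler's formula then bounds the conditional expectation by $\|O_{JJ}\|^\kappa\|\phi\|^2$.

Take a $1/4$-net of the unit sphere in $\mathbb R^J$ with at most $9^{|J|}$ points. Then $\|O_{JJ}\|\le2\max|x^\top Oy|$ over pairs in the net. Each $x^\top Oy$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$, so its $\kappa$th moment is at most $(\kappa/d)^{\kappa/2}$. Hence

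$$\mathbb E\|O_{JJ}\|^\kappa\le2^\kappa81^{|J|}(\kappa/d)^{\kappa/2}\le(324\kappa/d)^{\kappa/2},$$

which proves (S.11).

**Step 3: summation.** Expanding $\prod_j(1+v_j+q_j)-\prod_j(1+v_j)$ gives

$$\frac{dP_\epsilon}{d\gamma}-\frac{dP_0}{d\gamma}=\sum_{S\ne\emptyset}\ \sum_{T\cap S=\emptyset}\Pi\Big(\prod_{j\in S}q_j\prod_{j\in T}v_j\Big).$$

If $|S|=s$ and $|T|=t$, the product has no Hermite terms of degree below $6s+2t$. By (S.9)–(S.11), its projection has norm at most

$$(Ca)^{s/2}(C/d)^{t/2}\{C(s+t)/d\}^{(3s+t)/2}.$$

There are at most $(ed/s)^s(ed/t)^t$ such pairs, where factors with exponent zero equal one. Also $(s+t)^s\le s^se^t$ and $(s+t)^t\le t^te^s$. Therefore, for $a$ small enough,

$$\Big\|\frac{dP_\epsilon}{d\gamma}-\frac{dP_0}{d\gamma}\Big\|\le\sum_{s=1}^d\Big(\frac{Cas}d\Big)^{s/2}\sum_{t=0}^\infty\Big(\frac Ct\Big)^{t/2}\le\frac C{\sqrt d}\sum_{s=1}^\infty\sqrt s\,(Ca)^{s/2}\le C\sqrt{\frac ad}. \tag{S.12}$$

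**Step 4: the null density.** Each column of $XO$ has expected squared norm $\|X\|_F^2/d$ over $O$, and $\sum_j(1-\lambda_j^{-1})=0$. Jensen's inequality thus gives, for every $X$,

$$\frac{dP_0}{d\gamma}(X)\ge\prod_j\lambda_j^{-n/2}=\exp\Big\{-\frac n2\sum_j(\log\lambda_j+\lambda_j^{-1}-1)\Big\}\ge e^{-Cnd\theta^2}\ge c.$$

Together with (S.12), this proves the lemma. ∎

*Proof of Theorem 3.* We may assume $a\sqrt n\le c$, since otherwise (3.4) is trivial for $C$ large. Partition the positive integers into consecutive blocks, giving the block that starts at $k$ the length

$$d=\max\{1,\lfloor(k/\sqrt n)^{2/3}\rfloor\}.$$

This block lies in $[k,2k]$. By (C1), its eigenvalues satisfy the ratio condition of Lemma 5 with $\theta=C(d-1)/k$. Moreover $nd\theta^2\le C$, and hence $\theta\le1/2$ for large $n$.

Fix an orthonormal basis $\{e_l\}$. Draw an independent Haar matrix $O^B$ for each block $B$, and set $\psi_j=\sum_{l\in B}O^B_{jl}e_l$ for $j\in B$. Use this prior under both hypotheses. The arrays $\{\langle\eta_i,e_l\rangle\}_{i\le n,\,l\in B}$ are then independent over $B$ and have the laws in Lemma 5.

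If $B(j)$ is the block containing $j$, then

$$\sum_B\frac1{|B|}=\sum_{j\ge1}\frac1{|B(j)|^2}\le\sqrt n+C\sum_{j>\sqrt n}(\sqrt n/j)^{4/3}\le C\sqrt n.$$

On any finite collection of blocks, the chi-square divergence between the two mixtures is therefore at most $\exp(Ca\sqrt n)-1$. Their total variation distance on these blocks is at most $Ca^{1/2}n^{1/4}$. The coordinates generate the Borel $\sigma$-field, so the same bound holds for the whole sample.

The sum of the two maximal error probabilities is at least one minus this distance. Substituting the two values of $a$ gives (3.4). ∎

*Proof of Proposition 1.* Use the blocks $\{2^b,\ldots,2^{b+1}-1\}$, $b\ge0$, and put $\theta_b=(n2^b)^{-1/2}$. In block $b$, choose strictly decreasing eigenvalues in $[2^{-b\tau},2^{-b\tau}(1+\theta_b)]$. The whole sequence is strictly decreasing and satisfies the stated bounds. Lemma 5 applies with $C_0=1$, and now $\sum_B|B|^{-1}=2$. The preceding argument bounds the total variation distance by $C\sqrt a=C\sqrt n\,\epsilon$. ∎
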